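# COMPLETE SERIES TESTS FOR LINEAR BOUNDS ON THE UNIFORM EMPIRICAL DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

Write $\Gamma_n$ for the empirical df of the first $n$ terms of an i.i.d. uniform $(0,1)$ sequence. Let $Q_n$ be either $\sup \Gamma_n(t)/t$ or $\sup t/\Gamma_n(t)$, taken where $\Gamma_n(t)>0$. Under monotonicity conditions on $\lambda_n$, Shorack and Wellner decided when $Q_n\ge\lambda_n$ infinitely often. For every sequence $\lambda_n>1$, we decide whether this inequality holds finitely often, holds for all large $n$, or both holds and fails infinitely often. In particular, if $\varepsilon_n\searrow0$, then $P(Q_n\le 1+\varepsilon_n\text{ i.o.})$ is 0 or 1 according as $\sum n^{-1}\varepsilon_n\log^2(1/\varepsilon_n)$ converges or diverges.

The same estimates give the lower classes of the one-sided Kolmogorov–Smirnov statistic, and close the logarithmic gap in a capacity estimate of Csáki, Khoshnevisan and Shi.

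*AMS subject classifications.* Primary 60F15; Secondary 60G17, 60G60, 62G30.

*Key words and phrases.* Empirical df, linear bounds, lower classes, Poisson sheet, capacity in Wiener space.

## 1. Introduction and statement of the results

Let $\xi_1,\xi_2,\dots$ be independent and uniform on $(0,1)$. The first $n$ of them have empirical df $\Gamma_n$ and order statistics $\xi_{n1}\le\dots\le\xi_{nn}$. Put
$$R_n=\sup_{0<t\le1}\frac{\Gamma_n(t)}t,\qquad S_n=\sup_{\xi_{n1}\le t\le1}\frac t{\Gamma_n(t)}=\sup_{0<t\le 1}\frac{nt}{n\Gamma_n(t)\vee1}.$$
Both are at least 1, and $t/S_n\le\Gamma_n(t)\le R_nt$ are the best bounds on $[\xi_{n1},1]$ by lines through the origin. We write $\log_2n=\log\log n$. Our starting point is the following known result.

**THEOREM 1** (Shorack and Wellner (1978)). *Let $\lambda_n>1$.*

(i) *If $n\lambda_n\nearrow$, then $P(R_n\ge\lambda_n\text{ i.o.})$ is 0 or 1 according as $\sum(n\lambda_n)^{-1}$ converges or diverges.*

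(ii) *If $\lambda_n/n\searrow$, and either $\lambda_n\nearrow$ or $\liminf\lambda_n/\log_2n\ge1$, then $P(S_n\ge\lambda_n\text{ i.o.})$ is 0 or 1 according as $\sum n^{-1}\lambda_n^2e^{-\lambda_n}$ converges or diverges.*

This theorem says which lines are crossed infinitely often. Later extensions to weights and to higher dimensions, such as Mason (1981) and Einmahl and Mason (1985), also concern large values. They do not say whether a line is crossed for *all* large $n$, or remains a valid bound infinitely often. Our main theorem answers that question.

Let $L(x)=1\vee\log(1/x)$. Given numbers $\varepsilon_n>0$, put
$$\bar\varepsilon_k=\max\{\varepsilon_n:2^k\le n<2^{k+1}\},\qquad J_k=\lceil L(\bar\varepsilon_k)^2\rceil .$$
Cut the block $[2^k,2^{k+1})$ into $J_k$ half-open cells of equal length. Let $\varepsilon_{kj}$ be the largest $\varepsilon_n$ with $n$ in the $j$th cell (0 if the cell contains no integer), and set
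$$\sigma_k=\sum_{j=1}^{J_k}\varepsilon_{kj}.$$

**THEOREM 2.** *Let $Q_n$ be either $R_n$ or $S_n$, and let $\varepsilon_n>0$ be arbitrary. Then*
$$P(Q_n\le1+\varepsilon_n\text{ i.o.})=\begin{cases}0&\text{if }\sum\sigma_k<\infty,\\ 1&\text{if }\sum\sigma_k=\infty,\end{cases}$$
*and the same holds with $<$ in place of $\le$. If $\varepsilon_n\searrow$, then $\sum\sigma_k$ may be replaced by*
$$\sum_{n=1}^\infty\frac{\varepsilon_nL(\varepsilon_n)^2}{n}.\tag{1}$$

For example, almost surely
$$\liminf_{n\to\infty}\,(\log n)(\log_2n)^\beta(Q_n-1)=\begin{cases}0&\text{if }\beta\le3,\\ \infty&\text{if }\beta>3.\end{cases}$$

Note that $P(R_n\le1+\varepsilon)=\varepsilon/(1+\varepsilon)$ by Daniels (1945), so the squared logarithm cannot be seen at a fixed sample size. It counts the effectively independent trials made while $n$ doubles. Without monotonicity (1) is not a valid test: take $\varepsilon_{2^k}=1/k$ for $k\ge1$, and $\varepsilon_n=e^{-n}$ otherwise.

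To complete the classification we remove the side conditions from Theorem 1.

**THEOREM 3.** *Let $\lambda_n>1$ be arbitrary, and put $\nu_n=n^{-1}\min_{m\ge n}m\lambda_m$ and $\mu_n=n\min_{m\le n}\lambda_m/m$.*

(i) *$P(R_n\ge\lambda_n\text{ i.o.})$ is 0 or 1 according as $\sum(n\nu_n)^{-1}$ converges or diverges.*

(ii) *$P(S_n\ge\lambda_n\text{ i.o.})$ is 0 or 1 according as $\sum n^{-1}\mu_n^2e^{-\mu_n}$ converges or diverges.*

Theorem 3 is the easier result. For a single order statistic the corresponding step is due to Klass (1985) and Wang (1997). The divergence half of (ii) is essentially Wang's theorem for $\xi_{n2}$, and we include a short direct proof.

The work closest to Theorem 2 that we know is that of Csáki and Shi (1998) and Csáki, Khoshnevisan and Shi (1999) on small values of one-sided suprema. We return to it in Section 3.

## 2. Proofs

The letters $c,C$ denote positive absolute constants, and probability spaces are taken complete. Let $\phi(x)=xL(x)^2$. Then $\phi(x)\le C\phi(y)$ for $x\le y$, $\phi(x)\le Cx^{1/2}$ for $x\le1$, and $\bar\varepsilon_k\le\sigma_k\le2\phi(\bar\varepsilon_k)$.

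The i.o. events in our theorems have probability 0 or 1 by the Hewitt–Savage law. To exclude 0 we use the lemma of Kochen and Stone (1964): if $\sum P(H_k)=\infty$ and $\sum_{k,l\le r}P(H_k\cap H_l)=O\big((\sum_{k\le r}P(H_k))^2\big)$, then $P(H_k\text{ i.o.})>0$.

Let $N(s,t)$ count the points of a unit rate planar Poisson process in $(0,s]\times(0,t]$, and let $W$ be a Brownian sheet. In the three lemmas below, $X(s,t)$ is any one of
$$N(s,t)-st,\qquad st-N(s,t),\qquad W(s,t).$$
In each case the process $X(us,t/u)$ has the same law as $X$. Define
$$G_s(a,\varepsilon)=[X(s,t)\le a+\varepsilon st\text{ whenever }0\le st\le\varepsilon^{-2}],\qquad G_s(\varepsilon)=G_s(1,\varepsilon).$$
These events increase with $a$ and $\varepsilon$. Put $Z(t)=X(1,t)$, and $Y(s,t)=X(s,t)-Z(t)$ for $s\ge1$. Then $Y$ is independent of $Z$.

For $a\ge0$, $T>0$ and $\Lambda=[Z\le a\text{ on }[0,T]]$ we have
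$$E(a+1-Z(T);\Lambda)\le a+1,\qquad P(\Lambda)\le3(a+1)T^{-1/2}.\tag{2}$$
The first bound holds because $a+1-Z$, stopped when $Z$ first exceeds $a$, is a nonnegative martingale. For the second we may take $T\ge1$. Let $\tau$ be the exit time of $Z$ from $[-T^{1/2},a]$. Exit at the lower end has probability at most $(a+1)T^{-1/2}$. Also $E\tau=EZ(\tau)^2\le(a+1)(T^{1/2}+1)$, so $P(\tau\ge T)\le2(a+1)T^{-1/2}$.

The first lemma treats $Y$ as a moving boundary for $Z$. Compare Uchiyama (1980) for Brownian motion and nonrandom boundaries.

**LEMMA 1.** *For $u,\varepsilon>0$ and $a,\eta\ge0$,*
$$P\Big(\bigcup_{u\le s\le u(1+\eta)}G_s(a,\varepsilon)\Big)\le C(a+1)\,\varepsilon\,(1+\eta L(\varepsilon)^2).$$

PROOF. By covering and scaling it suffices to treat $u=1$ and $\eta=L(\varepsilon)^{-2}$. We may assume $\varepsilon\le\frac12$. Let $m\ge0$ be the largest integer with $4^m\le\varepsilon^{-2}/2$. Then $\varepsilon\le2^{-m}\le3\varepsilon$ and $m+1\le3L(\varepsilon)$. Put $t_{-1}=0$, and for $0\le j\le m$ put $t_j=4^j$ and
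$$\Delta_j=\sup\{|Y(s,t)-Y(s,t_{j-1})|:1\le s\le1+\eta,\ t_{j-1}\le t\le t_j\}.$$
The $\Delta_j$ are independent. Doob's $L^2$ inequality, applied in each parameter (Cairoli's inequality), gives $E\Delta_j\le4\eta^{1/2}2^j$.

Let $d_j=\Delta_j+2\varepsilon4^j$ and $a_j=a+d_0+\dots+d_j$. Let $\Omega_j$ be the event that $Z\le a_i$ on $[t_{i-1},t_i]$ for all $0\le i\le j$, with $\Omega_{-1}$ the sure event. The union in the lemma is contained in $\Omega_m$.

Write $P',E'$ for conditioning on $Y$, and set
$$w_j=E'(a_j+1-Z(t_{j-1});\Omega_{j-1}).$$
Then $w_0=a+1+d_0$. The Markov property at $t_{j-1}$ and (2) give $P'(\Omega_j)\le4\cdot2^{-j}w_j$, and for $j<m$,
$$w_{j+1}=E'(a_j+1-Z(t_j);\Omega_j)+d_{j+1}P'(\Omega_j)\le w_j(1+8d_{j+1}2^{-j-1}).$$
Hence $P'(\Omega_m)\le12\varepsilon(a+1)\prod_{j=0}^m(1+8d_j2^{-j})$. The factors are independent, so
$$P(\Omega_m)\le12\varepsilon(a+1)\exp\{32(m+1)\eta^{1/2}+32\varepsilon2^m\}\le C(a+1)\varepsilon.\qquad\square$$

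The second lemma shows that $L(\varepsilon)^{-2}$ is the correct scale in $s$. It is suggested by Spitzer's (1958) exit exponent for Brownian motion in a wedge. We use the familiar device of a superharmonic function, chosen to work uniformly as the wedge opens to a half plane.

**LEMMA 2.** *For $u,\varepsilon>0$ and $0<\delta\le1$,*
$$P(G_u(\varepsilon)\cap G_{u(1+\delta)}(\varepsilon))\le C\varepsilon^{1+c\sqrt\delta}.$$

PROOF. We may take $u=1$ and $\varepsilon\le\frac12$. Put $\alpha=\delta^{1/2}$, $T=1/\varepsilon$ and
$$\zeta(t)=(-Z(t),\,-Y(1+\delta,t)/\alpha).$$
The coordinates of $\zeta$ are independent centered Lévy processes with variance $t$. Let $\mathcal W_r=\{(x,y):x\ge-r,\ x+\alpha y\ge-r\}$. The intersection in the lemma implies the event $\Omega$ that $\zeta$ stays in $\mathcal W_3$ on $[0,T]$. When stopped on leaving $\mathcal W_3$, the process remains in $\mathcal W_4$.

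Let $\gamma=\alpha/144$. With an absolute constant $K\ge4$ to be chosen, define
$$\rho=(x^2+y^2+K^2/\alpha^2)^{1/2},\qquad h=2x+\alpha y+8+K,\qquad f=h\rho^\gamma-\tfrac14\alpha\rho^{1+\gamma}.$$
Everywhere $|h|\le6\rho$ and $|\nabla h|\le3$. On $\mathcal W_4$ the numbers $p=x+4$ and $q=x+\alpha y+4$ are nonnegative, $h=p+q+K$, and $\alpha\rho\le|x|+|q-p|+K\le2h$. Thus
$$f\ge\tfrac12h\rho^\gamma\quad\text{and}\quad h\ge x+8\ge4\qquad\text{on }\mathcal W_4.\tag{a}$$

For $0<\beta\le2$ the Laplacian of $\rho^\beta$ lies between $\beta^2\rho^{\beta-2}$ and $2\beta\rho^{\beta-2}$. Therefore
$$\tfrac12\nabla^2f\le\tfrac12(6\gamma+12\gamma-\tfrac14\alpha)\rho^{\gamma-1}=-\tfrac1{16}\alpha\rho^{\gamma-1}.\tag{b}$$
In the Brownian case the generator $\mathcal A$ of $\zeta$ is $\frac12\nabla^2$. In the Poisson cases the coordinates make jumps of sizes $1$ and $1/\alpha$, at rates $1$ and $\alpha^2$.

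The partial derivatives of $\rho^\beta$ of order $i=1,2,3$ are bounded by $C\beta\rho^{\beta-i}$, with $C$ independent of $K$. So the third derivatives of $f$ are bounded by $C\alpha\rho^{\gamma-2}$. Along a jump $\rho$ changes by at most $1/\alpha\le\rho/4$. Taylor's formula now gives
$$|\mathcal Af-\tfrac12\nabla^2f|\le C(1+\alpha^{-1})\alpha\rho^{\gamma-2}\le C_1K^{-1}\alpha\rho^{\gamma-1},$$
with $C_1$ independent of $K$. Choose $K=4\vee16C_1$. By (b), $\mathcal Af\le0$ in all three cases.

It follows that $f(\zeta)$, stopped on leaving $\mathcal W_3$, is a nonnegative local supermartingale, and hence a supermartingale. Its initial value is at most $(8+K)(K/\alpha)^{\alpha/144}\le C$. Evaluate $h$ and $\rho$ at $\zeta(T)$. By (a), $E(h\rho^\gamma;\Omega)\le C$. Splitting according as $\rho\ge T^{1/4}$ or not, and using (2), we get
$$E(h;\Omega)\le CT^{-\gamma/4}+6T^{1/4}P(\Omega)\le C\varepsilon^{\gamma/4}.\tag{c}$$

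Finally, on $\Omega$ the event $G_1(\varepsilon)$ requires $Z(T+t)-Z(T)\le h+2\varepsilon t$ for $t\le(2\varepsilon)^{-2}$. Given $\zeta$ up to time $T$, this has probability at most $Ch\varepsilon$, by Lemma 1 with $\eta=0$. Now apply (c). $\square$

**LEMMA 3.** *For $a\ge0$ and $0<\theta\le\frac12$, let $B_k(a,\theta)$ be the union of the events $G_s(a,2\varepsilon_n+2\theta)$ over $2^k\le n<2^{k+1}$ and $|s-n|\le\theta n$. Then*
$$P(B_k(a,\theta))\le C(a+1)(\sigma_k+\phi(\theta)).$$

PROOF. If $\bar\varepsilon_k\le\theta$, apply Lemma 1 on $[2^{k-1},2^{k+2}]$ with $\varepsilon=4\theta$.

Otherwise $J_k\le2L(\theta)^2$. The values of $s$ arising from the $j$th cell lie in an interval $[u,u(1+\eta)]$ with $\eta=J_k^{-1}+8\theta$. Apply Lemma 1 there with $\varepsilon=2(\varepsilon_{kj}+\bar\varepsilon_k/J_k+\theta)$. Since $L(\varepsilon)^2\le\min(CJ_k,L(\theta)^2)$, we have $\eta L(\varepsilon)^2\le C$. Summing over $j$ gives the bound $C(a+1)(\sigma_k+\bar\varepsilon_k+J_k\theta)$, which suffices. $\square$

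PROOF OF THEOREM 2. List the Poisson points in the strip $t\le1$ as $(\tau_n,\xi_n)$, with $\tau_1<\tau_2<\cdots$. The $\xi_n$ are i.i.d. uniform, $n\Gamma_n(t)=N(\tau_n,t)$ on $[0,1]$, and a.s. $|\tau_n-n|\le n^{2/3}$ for large $n$. Take $X=\pm(N-st)$, with the upper sign for $R_n$ and the lower sign for $S_n$. In both cases
$$Q_n\le1+\varepsilon\quad\text{implies}\quad\pm(n\Gamma_n(t)-nt)\le1+\varepsilon nt\ \text{ on }[0,1].\tag{3}$$
For $S_n$ this follows from $n\Gamma_n(t)+1\ge nt/(1+\varepsilon)\ge(1-\varepsilon)nt$.

*Suppose $\sum\sigma_k<\infty$.* Let $n$ be large, $2^k\le n<2^{k+1}$ and $\theta=2^{-k/3}$. If $Q_n\le1+\varepsilon_n$, then (3) gives
$$X(\tau_n,t)\le1+(2\varepsilon_n+2\theta)\tau_nt\qquad\text{for }t\le1.$$
As $(2\theta)^{-2}\le\tau_n$, the event $B_k(1,2^{-k/3})$ occurs. By Lemma 3 and Borel–Cantelli, this happens for only finitely many $k$.

*Suppose $\sum\sigma_k=\infty$.* Replacing $\varepsilon_n$ by $\varepsilon_n\wedge e^{-1}$ leaves each $\sigma_k$ either unchanged or at least $e^{-1}$. So we may assume $\varepsilon_n\le e^{-1}$.

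For $k\ge1$, choose from each cell with $\varepsilon_{kj}\ge k^{-2}$ one $n$ with $\varepsilon_n=\varepsilon_{kj}$. Call the resulting set $\mathcal N_k$, and let $\sigma_k'=\sum_{n\in\mathcal N_k}\varepsilon_n$. Considering separately $\bar\varepsilon_k\ge k^{-2}$ and $\bar\varepsilon_k<k^{-2}$, we find
$$|\mathcal N_k|\le2L(k^{-2})^2,\qquad0\le\sigma_k-\sigma_k'\le C\phi(k^{-2}).\tag{4}$$
Let $Q(n)$ be $\sup_{t>0}N(n,t)/(nt)$ or $\sup_{t>0}nt/(N(n,t)\vee1)$, as the case may be. Put
$$E_n=[Q(n)\le1+\varepsilon_n/2],\qquad H_k=\bigcup_{n\in\mathcal N_k}E_n.$$
As in (3), $E_n$ implies $X(n,t)\le1+\varepsilon_nnt$ for all $t\ge0$. In particular $E_n\subset G_n(\varepsilon_n)$, so $P(E_n)\le C\varepsilon_n$.

We next show that $P(E_n)\ge c\varepsilon_n$. Let $\varepsilon=\varepsilon_n/2$, $\Pi(t)=N(n,t/n)$ and $\Pi'(t)=\Pi(1+t)-\Pi(1)$. Let $U(t)$ be $\Pi'(t)-(1+\varepsilon)t$ in the first case and $t/(1+\varepsilon)-\Pi'(t)$ in the second. Since $1+\varepsilon\le e^\varepsilon\le1+\varepsilon+\varepsilon^2$, the process $e^{\varepsilon U}$ is a supermartingale. Hence $P(\sup U\le1)\ge1-e^{-\varepsilon}$. Intersect this event with the independent event $[\Pi(1)=0]$ in the first case, or $[\Pi(1)\ge2]$ in the second. The intersection implies $E_n$, which proves the claim.

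Now let $m<n$ in $\mathcal N_k$ come from cells $i<j$. Then
$$\frac{j-i-1}{2J_k}\le\frac nm-1\le1,\qquad\log\frac1{\varepsilon_m\vee\varepsilon_n}\ge(J_k/2)^{1/2}.$$
Lemma 2 therefore yields $P(E_m\cap E_n)\le C(\varepsilon_m+\varepsilon_n)\exp(-c\sqrt{j-i-1})$. So the number of $n\in\mathcal N_k$ for which $E_n$ occurs has mean at least $c\sigma_k'$ and second moment at most $C\sigma_k'$. By Cauchy–Schwarz and the union bound,
$$c\sigma_k'\le P(H_k)\le C\sigma_k'.\tag{5}$$

To compare different blocks, fix $m\in\mathcal N_k$ and $l\ge k+3$. Put
$$\theta=2^{(k+1-l)/2},\qquad V=\sup_{t\le1/m}|X(m,t)|,\qquad X'(s,t)=X(m+s,t)-X(m,t).$$
Then $EV^2\le4$, and $X'$ is a copy of $X$ independent of $X(m,\cdot)$. If $E_n$ occurs with $n\in\mathcal N_l$, then
$$X'(n-m,t)\le1+V+2\varepsilon_n(n-m)t\qquad\text{for }t\le1/m.$$
Also $m\le\theta^2n$, so that $(2\theta)^{-2}\le(n-m)/m$. Thus $H_l$ implies the event $B_l(1+V,\theta)$ for $X'$, and Lemma 3 gives
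$$P(E_m\cap H_l)\le C(\sigma_l+\phi(\theta))\,E(2+V;E_m).$$
The event $E_m$ requires $X(m,m^{-1}+t)-X(m,m^{-1})\le2+V+\varepsilon_mmt$ for all $t$. Given $V$, this has probability at most $C(3+V)\varepsilon_m$, by Lemma 1. Hence $E(2+V;E_m)\le C\varepsilon_m$. Summing over $m$, we obtain
$$P(H_k\cap H_l)\le C\sigma_k\{\sigma_l+\phi(2^{(k+1-l)/2})\},\qquad l\ge k+3.\tag{6}$$
For $|k-l|\le2$ use $P(H_k\cap H_l)\le P(H_k)$. By (4), (5), (6) and the Kochen–Stone lemma, $P(H_k\text{ i.o.})>0$.

It remains to return to $Q_n$. The rectangle $[n-n^{2/3},n+n^{2/3}]\times[0,n^{-3/4}]$ contains a Poisson point with probability at most $2n^{-1/12}$. Since $\Gamma_n(t)/t$ is a reverse martingale in $t$,
$$P\Big(\sup_{n^{-3/4}\le t\le1}|\Gamma_n(t)/t-1|\ge\varepsilon_n/4\Big)\le16\varepsilon_n^{-2}n^{-1/4}.$$
Both bounds are summable over $\bigcup_k\mathcal N_k$, by (4) and because $\varepsilon_n\ge k^{-2}$ on $\mathcal N_k$. So a.s., for all large $n$ in this set, $n\Gamma_n(t)=N(n,t)$ for $t\le n^{-3/4}$, and $|\Gamma_n(t)/t-1|<\varepsilon_n/4$ for the remaining $t\le1$. For such $n$, the event $E_n$ implies $Q_n<1+\varepsilon_n$. Hence $P(Q_n<1+\varepsilon_n\text{ i.o.})$ is positive, and so equals 1.

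*Suppose finally that $\varepsilon_n\searrow$.* If the limit is positive, both series diverge, so let it be 0. Series (1) converges together with $\sum\phi(\bar\varepsilon_k)$, and $\sigma_k\le2\phi(\bar\varepsilon_k)$. For the reverse comparison take $k$ large. There are three cases.

- If $J_k>2^k$, then $\bar\varepsilon_{k+1}<\exp(-2^{k/2})$, and these values of $\phi(\bar\varepsilon_{k+1})$ have a finite sum.
- If $\bar\varepsilon_{k+1}\le\bar\varepsilon_k^{\,2}$, then $\phi(\bar\varepsilon_{k+1})\le C\bar\varepsilon_k\le C\sigma_k$.
- Otherwise every cell contains an integer and $L(\bar\varepsilon_{k+1})\le2L(\bar\varepsilon_k)$. Then $\phi(\bar\varepsilon_{k+1})\le4J_k\bar\varepsilon_{k+1}\le4\sigma_k$.

Thus (1) converges if $\sum\sigma_k$ does. $\square$

REMARK. Theorem 2 is unchanged if the suprema defining $Q_n$ are taken over $[\xi_{nr},1]$, with $r$ fixed. The new variables are at most $Q_n$, and they satisfy (3) with $r+\varepsilon nt$ on the right. So, in contrast with Theorem 1, the first few order statistics do not determine the test.

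PROOF OF THEOREM 3. (i) Since $nR_n\nearrow$, the inequality $R_n\ge\nu_n$ implies $R_m\ge\lambda_m$ for some $m\ge n$. Also $1<\nu_n\le\lambda_n$. So the two i.o. events coincide, and Theorem 1(i) applies to $\nu_n$.

(ii) We use two facts from Shorack and Wellner (1978): $S_n/n\searrow$, and
$$P(S_n\ge\lambda)\le16\lambda e^{-\lambda}\qquad\text{for }\lambda>1.\tag{7}$$
Together they give $S_n/n\to0$ a.s. Put $b_n=\mu_n/n$, so that $b_n\searrow$ and $\mu_n>1$. If $\lim b_n>0$, the series converges and the event is null. So let $b_n\to0$. Then $b_n=\lambda_m/m$ for some $m=m(n)\le n$ with $m(n)\to\infty$. By the monotonicity of $S_n/n$, we have $[S_n\ge\lambda_n\text{ i.o.}]=[S_n\ge\mu_n\text{ i.o.}]$.

Suppose the series converges. Choose $n_1$ with $b_{n_1}\le1$, and let $n_{j+1}=n_j+\lceil1/b_{n_j}\rceil\le2n_j$. For $n_j\le n<n_{j+1}$ we have $1<\mu_n\le\mu_{n_j}+1$. These $n$ therefore contribute at least $c\mu_{n_j}\exp(-\mu_{n_j})$ to the series. If $S_n\ge\mu_n$ for one of them, then
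$$S_{n_j}\ge n_jb_{n_{j+1}}\ge\mu_{n_{j+1}}-2.$$
By (7) this has probability at most $C\mu_{n_{j+1}}\exp(-\mu_{n_{j+1}})$, and Borel–Cantelli applies.

Suppose the series diverges. It still diverges over those $n\ge4$ with $\mu_n\le n^{1/2}$, and we use only these indices. Let $A_n$ be the event that exactly one of $\xi_1,\dots,\xi_n$ is at most $b_n$, and that $\xi_{n+1}\le b_n$. On $A_n$ we have $S_n\ge n\xi_{n2}>\mu_n$. The probability $p_n=P(A_n)=nb_n^2(1-b_n)^{n-1}$ lies between constant multiples of $n^{-1}\mu_n^2e^{-\mu_n}$.

For $m<n$, looking only at $\xi_{m+2},\dots,\xi_{n+1}$ gives
$$P(A_m\cap A_n)\le Cp_mb_n(1+z)e^{-z},\qquad z=(n-m)b_n.$$
Every pair falls under one of four cases.

- If $mb_n\le1$, the bound is at most $Cp_mp_n$.
- If $mb_n>1$ and $n\ge2m$, then $z\ge\mu_n/2$ and $\mu_n>n/m$. The bound is at most $Cp_m/(n\mu_n)\le Cp_mm/n^2$, whose sum over $n$ is at most $Cp_m$.
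- If $n<2m$ and $b_n\ge b_m/4$, the bound is at most $Cp_mb_me^{-(n-m)b_m/8}$, whose sum over $n$ is at most $Cp_m$.
- If $n<2m$ and $b_n<b_m/4$, then $\mu_m>2\mu_n$, so $p_m\le Ce^{-\mu_n}/n$. The sum of the bounds over $m$ is at most $Cb_ne^{-\mu_n}\le Cp_n$.

The Kochen–Stone lemma gives $P(A_n\text{ i.o.})>0$, as required. $\square$

## 3. The case of lines parallel to the diagonal

The lowest line of slope 1 above $\Gamma_n$ has intercept $D_n=\sup_{0\le t\le1}(\Gamma_n(t)-t)$, the one-sided Kolmogorov–Smirnov statistic.

**THEOREM 4.** *Let $\varepsilon_n>0$ be arbitrary. Then $P(nD_n^2\le\varepsilon_n\text{ i.o.})$ is 0 or 1 according as $\sum\sigma_k$ converges or diverges. If $\varepsilon_n\searrow$, series (1) may be used instead.*

Thus $\liminf(n\log n)^{1/2}(\log_2n)^\beta D_n$ is a.s. 0 for $\beta\le\frac32$ and $\infty$ for $\beta>\frac32$. Lower limits of this kind were studied by Csáki and Shi (1998). What we claim is the exact test, not the power of $\log n$.

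PROOF. Use the Kiefer process approximation of Komlós, Major and Tusnády (1975), written with Doob's transformation. On a suitable space there is a Brownian sheet $W$ with
$$\sup_{0\le t<1}|n(\Gamma_n(t)-t)-(1-t)W(n,t/(1-t))|=O(\log^2n)\quad\text{a.s.}$$
Put $M(s)=\sup_{v\ge0}W(s,v)/(s^{1/2}(1+v))$. Then a.s.
$$|n^{1/2}D_n-M(n)|\le n^{-1/3}\qquad\text{for large }n.\tag{8}$$
Since $M(s)$ is the maximum of a Brownian bridge, $F_s(\varepsilon)=[M(s)^2\le\varepsilon]$ has probability $1-e^{-2\varepsilon}$.

Given $u$ and $\varepsilon$, let $\kappa=(2u\varepsilon)^{1/2}$ and consider the Brownian sheet $X(s,t)=W(s,\kappa^2t)/\kappa$. For this sheet $F_s(\varepsilon)\subset G_s(2\varepsilon)$ whenever $u\le s\le2u$. Hence the events $F_s(\varepsilon)$ obey the bounds of Lemmas 1 and 2 with $a=1$, a covering argument handling $\eta>1$. They also obey Lemma 3, whose proof used only Lemma 1 and monotonicity in $\varepsilon$.

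For large $n\in[2^k,2^{k+1})$, the inequality $nD_n^2\le\varepsilon_n$ implies $F_n(2\varepsilon_n+2\cdot2^{-k/3})$, by (8). Lemma 3 and Borel–Cantelli prove the convergence half.

For divergence, again assume $\varepsilon_n\le e^{-1}$. Define $\mathcal N_k$ and $H_k$ as before, now with $E_n=F_n(\varepsilon_n/2)$. The second moment argument gives (5) without change.

In place of (6) we use Nelson's (1973) hypercontractive inequality. It states that if $w,w'$ are independent Brownian motions, $0<r<1$ and $f,g\ge0$, then
$$E f(w)\,g(rw+(1-r^2)^{1/2}w')\le\|f(w)\|_{1+r}\|g(w)\|_{1+r}.$$
Let $l\ge k+5$ and $r=2^{(k+1-l)/2}\le\frac14$. Apply the inequality to $P(H_k\mid W(2^{k+1},\cdot))$ and $P(H_l\mid W(2^l,\cdot))$. The Markov property in $s$ and Jensen's inequality give
$$P(H_k\cap H_l)\le z^{1/(1+r)},\qquad z=P(H_k)P(H_l).$$
If $z\ge e^{-1/r}$, this is at most $ez$. Otherwise it is at most $z^{3/4}\le e^{-1/(4r)}(P(H_k)+P(H_l))$, and the coefficients $e^{-1/(4r)}$ are summable in $l-k$. So $P(H_k\text{ i.o.})>0$ by the Kochen–Stone lemma. Since $\varepsilon_n\ge k^{-2}$ on $\mathcal N_k$, (8) shows that $E_n$ implies $nD_n^2<\varepsilon_n$ for all large $n\in\bigcup_k\mathcal N_k$. $\square$

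The lemmas also settle a question about the Ornstein–Uhlenbeck process $O_v=e^{-v/2}W(e^v,\cdot)$ on Wiener space. The Fukushima–Malliavin capacity of a set $A$ of paths is
$$\operatorname{Cap}(A)=\int_0^\infty e^{-r}P(O_v\in A\text{ for some }0\le v\le r)\,dr.$$
Let $T_1$ be the first time a path reaches 1. Csáki, Khoshnevisan and Shi (1999) proved that
$$c\lambda^{-1/2}\le\operatorname{Cap}(T_1>\lambda)\le C\lambda^{-1/2}(\log\lambda)^3\log\log\lambda\qquad\text{for }\lambda>e^e.$$
The true order lies strictly between these bounds.

**THEOREM 5.** *For $\lambda>e^e$,*
$$c\lambda^{-1/2}(\log\lambda)^2\le\operatorname{Cap}(T_1>\lambda)\le C\lambda^{-1/2}(\log\lambda)^2.$$

PROOF. Let $\Lambda_s=[W(s,t)<s^{1/2}\text{ for all }t\le\lambda]$. By stationarity of $O$ and subadditivity, the capacity lies between constant multiples of $P(\bigcup_{1/2\le s\le1}\Lambda_s)$. Put $\varepsilon=(2/\lambda)^{1/2}<e^{-1}$. For these $s$ we have $\Lambda_s\subset G_s(\varepsilon)$, so Lemma 1 gives the upper bound.

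By the reflection principle $P(\Lambda_s)\ge c\varepsilon$. Let $J=\lceil L(\varepsilon)^2\rceil$ and $s_j=\frac12(1+j/J)$ for $1\le j\le J$. Lemmas 1 and 2 give
$$P(\Lambda_{s_i}\cap\Lambda_{s_j})\le C\varepsilon\exp(-c|i-j|^{1/2}).$$
By Cauchy–Schwarz, $P(\bigcup_j\Lambda_{s_j})\ge cJ\varepsilon$. $\square$

REMARK. We have kept to identically distributed observations, and some such restriction is needed. For the independent variables $\xi_n-n$, the ratio of the empirical df to the average df equals $1/\xi_n$ at the $n$th observation, and this exceeds $n$ infinitely often. So the extension of the convergence half of Theorem 1(i) to arbitrary df's, stated as Theorem 4 of Shorack and Wellner (1978), requires a further hypothesis.
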